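# Topological limits of eigenstructure assignment with partial state measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padula, Ferrante and Ntogramatzidis proved that, for a reachable pair $(A,B)$, the eigenvectors assignable with $h$ distinct eigenvalues span a subspace whose dimension $r_h$ does not depend on the eigenvalues. We study how much of the state can be left unmeasured before this property is lost. Let $\ell_h$ be the least number of real linear measurements that preserve this dimension for every self-conjugate choice of eigenvalues, stable or not, and that still do so when slightly perturbed. For every reachable pair of order $n$, we prove that $\ell_h-r_h$ is at least the geometric dimension of $n-r_h$ copies of the Hopf line bundle over $\mathbb{RP}^h$. In particular, $\ell_h=r_h$ forces $n-r_h$ to be divisible by a Radon–Hurwitz number that grows exponentially with $h$. We then construct measurements that attain the bound for generic pairs with $m$ inputs, provided that $m$ and $n-mh$ are large enough in terms of $h$. For generic pairs we also compute $\ell_h$ in closed form when $h\le3$ and $m\ge2$, and when $h\le7$ and $m\ge8$.

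## I. Introduction

Eigenstructure assignment is usually carried out in one of two settings, according to whether the whole state or only a part of it is available for feedback. Both rest on the description of closed-loop eigenvectors given by Moore [1], which was adapted to output-nulling subspaces in [2]. For each desired eigenvalue $\lambda_i$, one computes a basis of $\ker[\,A-\lambda_iI\;\;B\,]$ and collects its first $n$ rows in a matrix $V_i$. The eigenvectors assignable with $\lambda_i$ lie in $\operatorname{im}V_i$.

Padula, Ferrante and Ntogramatzidis [3, Thm. 2] showed that this procedure has no bad choices of eigenvalues. If $(A,B)$ is reachable and $\lambda_1,\dots,\lambda_h$ are distinct, then

$$\operatorname{rank}[\,V_1\;\cdots\;V_h\,]=\operatorname{rank}[\,B\;\;AB\;\cdots\;A^{h-1}B\,]=:r_h. \tag{1}$$

Suppose now that only $z=Hx$ is measured, with $H\in\mathbb R^{\ell\times n}$. The counterpart of (1) is

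$$\operatorname{rank}[\,HV_1\;\cdots\;HV_h\,]=r_h. \tag{2}$$

When (2) holds, any state feedback can be reproduced on $\operatorname{im}[\,V_1\;\cdots\;V_h\,]$ by a feedback from $z$. No eigenvector assignable with these eigenvalues is then lost.

The classical results on assignment by output feedback [4]–[6] allow the desired eigenvalues to be moved slightly, and so leave aside the question of bad choices. Later work on exact pole placement uncovered differences between real and complex feedback, some of them topological [7]–[9]. That work concerns the characteristic polynomial, whereas (2) concerns entire eigenspaces.

In this paper we study the least number $\ell_h$ of measurements for which (2) holds for every self-conjugate choice of $h$ distinct eigenvalues and for an open set of matrices $H$. Identity (1) gives $\ell_h\ge r_h$, and a dimension count gives $\ell_h\le r_h+h$. We know of no earlier result that narrows this gap. We obtain the following.

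- For every reachable pair, $\ell_h\ge r_h+g(n-r_h,h)$, where $g$ is the function that arises in the generalized vector field problem on real projective spaces. In particular, $\ell_h=r_h$ requires $n-r_h$ to be a multiple of $a_h$, where $a_1,a_2,\ldots=2,4,4,8,8,8,8,16,32,\ldots$
- For generic pairs with $m\ge a_h$ inputs and $n>mh$, this divisibility condition is also sufficient. If $m$ and $n-mh$ exceed a threshold depending only on $h$, the lower bound is exact. For suitable orders $n$ and $h\ne1,3,7$, the number of extra measurements is then the least codimension in which $\mathbb{RP}^h$ immerses in Euclidean space.
- For generic pairs with $h\le3$ and $m\ge2$, or with $h\le7$ and $m\ge8$, there is a closed formula. For example, with two inputs and three eigenvalues, order nine requires all nine states to be measured, while order ten requires only six measurements.

We also show that some assumption on the number of inputs is needed for exactness. As in [3], the eigenvalues are not required to be stable, and the lower bound depends on this (Remark 2).

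The passage from spaces of full-rank matrices to topology goes back to Stiefel and Hopf [10] and to Adams, Lax and Phillips [11]; see also [12], [13]. Related obstructions occur in motion planning [14] and for totally skew embeddings [15]. The difficulty specific to our problem is the converse direction, because the matrix spaces produced by a linear system obey a recursion driven by only $m$ inputs. We deal with it by letting two such spaces share their inputs on widely separated time scales.

**Notation:** The image, kernel, spectrum and pseudo-inverse of a matrix $M$ are written $\operatorname{im}M$, $\ker M$, $\sigma(M)$ and $M^\dagger$. A matrix with no columns counts as injective. We identify the space $\mathcal P_h$ of real polynomials $q=q_0+q_1s+\dots+q_hs^h$ with Euclidean $\mathbb R^{h+1}$, and denote its unit sphere by $S^h$. Throughout, $h\ge1$.

## II. Topological preliminaries

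For $d\ge0$, let $g(d,h)$ be the least $k\in\{0,\dots,d\}$ for which there is a continuous map

$$M:S^h\to\mathbb R^{d\times(d-k)},\qquad M(-q)=-M(q),\qquad M(q)\text{ injective for all }q.$$

Let $\xi$ be the Hopf line bundle over $\mathbb{RP}^h$. Odd maps $S^h\to\mathbb R^d$ are the sections of $d\xi$, so $d-g(d,h)$ is the largest number of pointwise independent sections of $d\xi$.

Stably isomorphic bundles of the same rank $d>h$ over $\mathbb{RP}^h$ are isomorphic. Hence, for $d>h$, the number $g(d,h)$ is the *geometric dimension* of $d\xi$, that is, the least rank of a bundle stably equivalent to it. See [13], [16] for computations.

Define

$$a_h=2^{\varphi(h)},\qquad \varphi(h)=\operatorname{card}\{1\le j\le h \mid j\equiv0,1,2,4 \bmod 8\},$$

so that $a_h\ge2^{(h-1)/2}$, and let

$$b(d,h)=\max\Big\{0\le j\le h\;\Big|\;\tbinom dj\text{ is odd}\Big\}.$$

We use the following known facts.

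**(T1)** (Hurwitz–Radon, see [12].) There is a linear map $\Gamma(q)=\sum_{k=0}^hq_k\Gamma_k\in\mathbb R^{a_h\times a_h}$ with $\Gamma(q)^\top\Gamma(q)=\|q\|^2I$.

**(T2)** (Adams [17, Thm. 7.4].) The bundle $d\xi$ is stably trivial if and only if $a_h$ divides $d$. With (T1), this shows that $g(d,h)=0$ if and only if $a_h$ divides $d$.

**(T3)** (Stiefel–Hopf, see [10], [12].) The $j$-th Stiefel–Whitney class of $d\xi$ is non-zero exactly when $j\le h$ and $\binom dj$ is odd. Consequently $g(d,h)\ge b(d,h)$.

**(T4)** (Hirsch [18].) For $k\ge1$, the space $\mathbb{RP}^h$ immerses in $\mathbb R^{h+k}$ if and only if its stable normal bundle, which is $-(h+1)\xi$, has geometric dimension at most $k$.

We call a linear map $\Phi(q)=\sum_{k=0}^hq_k\Phi_k\in\mathbb R^{d\times c}$ a *family* of size $d\times c$. It is *non-singular* if $\Phi(q)$ is injective for every $q\neq0$.

We shall need to pass from continuous odd maps to families. This auxiliary step uses the familiar device of linearizing a polynomial matrix by enlarging it, as in Higman [19] and Atiyah–Bott [20], with $\Gamma$ as the pivot.

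**Lemma 1.** *Let $k=g(d,h)$. There is a non-singular family of size $d'\times(d'-k)$ for some $d'\ge d$ with $d'\equiv d \bmod a_h$.*

*Proof:* Take $M$ as in the definition of $g$. Approximate it uniformly by a polynomial matrix and keep the odd part. We may thus assume that $M$ is polynomial, is injective on $S^h$, and contains only monomials of odd degree.

Fix a unit vector $\omega\in\mathbb R^{a_h}$. The map $q\mapsto\Gamma(q)\omega$ is an isometry, so on $S^h$

$$\omega^\top\Gamma(q)^{-1}\Gamma_j\omega=\langle\Gamma(q)\omega,\Gamma_j\omega\rangle=q_j. \tag{3}$$

Suppose that $M$ is not linear. Let $t\,q_iq_j\nu(q)$ be a term of highest degree, located in entry $(\alpha,\beta)$, where $t\in\mathbb R$ and $\nu$ is a monomial of odd degree. Let $M'$ be $M$ with this term deleted. With $e_\alpha,e_\beta$ denoting coordinate vectors, set

$$\widetilde M(q)=\begin{bmatrix}M'(q)&-t\,q_i\,e_\alpha\omega^\top\\ \nu(q)\,\Gamma_j\omega\,e_\beta^\top&\Gamma(q)\end{bmatrix}.$$

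By (3), the Schur complement of $\Gamma(q)$ equals $M(q)$ on $S^h$. Hence $\widetilde M$ is injective on $S^h$. It has $a_h$ more rows and columns than $M$, and all its new terms have odd degree smaller than that of the deleted term. After finitely many such steps the matrix is linear. ∎

## III. Eigenstructure assignment preliminaries

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ form a reachable pair. Put

$$\mathcal B_h=\operatorname{im}[\,B\;\;AB\;\cdots\;A^{h-1}B\,],\qquad r_h=\dim\mathcal B_h,\qquad d=n-r_h,$$

and fix $\Pi\in\mathbb R^{d\times n}$ with $\ker\Pi=\mathcal B_h$. For $\lambda\in\mathbb C$, let

$$\mathcal V(\lambda)=\{v\in\mathbb C^n\mid(A-\lambda I)v\in B\,\mathbb C^m\},$$

so that $\operatorname{im}V_i=\mathcal V(\lambda_i)$.

A *choice* is a self-conjugate set $\Lambda=\{\lambda_1,\dots,\lambda_h\}$ of $h$ distinct complex numbers. The space $\sum_i\mathcal V(\lambda_i)$ is then the complexification of a real subspace, which we denote by $\mathcal K(\Lambda)$.

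For non-zero $q\in\mathcal P_h$, define

$$\mathcal K_h(q)=\{x\in\mathbb R^n\mid q(A)x\in\mathcal B_h\}=\ker\Pi q(A).$$

The next lemma shows that these subspaces extend $\mathcal K(\Lambda)$ continuously to all of $\mathbb{RP}^h$. Its last assertion restates the factorization used to prove [3, Thm. 2].

**Lemma 2.** *For every non-zero $q\in\mathcal P_h$, the matrix $\Pi q(A)$ is surjective. Hence $\mathcal K_h(q)$ has dimension $r_h$, and the orthogonal projector onto it is continuous in $q$. If the roots of $q$ form a choice $\Lambda$, then $\mathcal K_h(q)=\mathcal K(\Lambda)$.*

*Proof:* For $k\le h$, the columns of

$$(A+BF)^k-A^k=\sum_{j<k}A^jBF(A+BF)^{k-1-j}$$

lie in $\mathcal B_h$. Thus state feedback does not alter $\Pi q(A)$. Nor does it alter $\mathcal B_h$ or $\mathcal V(\lambda)$. For a given $q$, pole placement therefore allows us to assume that $q(A)$ is invertible, and surjectivity follows.

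If the roots of $q$ form $\Lambda$, then $\mathcal V(\lambda_i)=(A-\lambda_iI)^{-1}B\,\mathbb C^m$. The polynomials $f_i=q/(s-\lambda_i)$ are a basis of the complex polynomials of degree less than $h$. Hence $q(A)\sum_i\mathcal V(\lambda_i)=\sum_if_i(A)B\,\mathbb C^m$ is the complexification of $\mathcal B_h$. ∎

A choice $\Lambda$ is *bad* for $H\in\mathbb R^{\ell\times n}$ if (2) fails, that is, if $\ker H\cap\mathcal K(\Lambda)\ne\{0\}$. We call $H$ *admissible* if it has a neighbourhood in which no matrix has a bad choice. The number $\ell_h=\ell_h(A,B)$ is the least number of rows of an admissible matrix. It is invariant under state feedback and under changes of basis in the state and input spaces.

We call $(A,B)$ *generic* if $r_j=\min\{n,jm\}$ for all $j$. Generic pairs form an open dense set. Those of a given size have the same controllability indices, so they are feedback equivalent [21] and share the same $\ell_h$.

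## IV. Main results

The identity matrix is admissible, and the issue is how many of its rows can be spared. We address three questions:

- how can admissibility be recognized, and what does it mean for output feedback?
- how many measurements are necessary?
- when is that number sufficient?

The first theorem answers the first question.

**Theorem 1.** *Let $(A,B)$ be reachable, let $H\in\mathbb R^{\ell\times n}$, and let $N$ be a basis matrix of $\ker H$. The following are equivalent:*

1. *$H$ is admissible;*
2. *there is $\gamma>0$ such that $\|Hx\|\ge\gamma\|x\|$ for every choice $\Lambda$ and every $x\in\mathcal K(\Lambda)$;*
3. *the family $\Phi(q)=\Pi q(A)N$ is non-singular.*

*If $r_h=mh$, they are also equivalent to:*

4. *for every $H'$ in a neighbourhood of $H$ and every choice $\Lambda$, there is a real $G$ such that each element of $\Lambda$ is an eigenvalue of $A+BGH'$ with geometric multiplicity $m$.*

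*The conditions are unaffected if the choices are required to avoid a fixed finite set $\mathcal Z$.*

*Proof:* Condition 3 says that $Hx\neq0$ on the compact set

$$\mathcal E=\{(q,x)\mid q\in S^h,\ x\in\mathcal K_h(q),\ \|x\|=1\}.$$

By Lemma 2 it implies 2. If 2 holds, no $H'$ with $\|H'-H\|<\gamma$ has a bad choice, so 1 holds.

Suppose that 3 fails, so that $Hx=0$ for some $(q,x)\in\mathcal E$. Approximate $q$ by real polynomials of degree $h$ whose roots form choices $\Lambda_j$ disjoint from $\mathcal Z\cup\sigma(A)$. By Lemma 2 there are unit vectors $x_j\in\mathcal K(\Lambda_j)$ converging to $x$. The matrices

$$H_j=H-Hx_jx_j^\top$$

converge to $H$ and satisfy $H_jx_j=0$. Thus 1 fails.

Now let $r_h=mh$. Then $B$ is injective, each $\mathcal V(\lambda_i)$ has dimension $m$, and their sum is direct. On this sum there is a unique linear map $F_\Lambda$ such that $BF_\Lambda v=(\lambda_iI-A)v$ for all $i$ and all $v\in\mathcal V(\lambda_i)$. By uniqueness it commutes with conjugation, so it is real on $\mathcal K(\Lambda)$.

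The eigenspace of $A+BGH'$ at $\lambda_i$ is contained in $\mathcal V(\lambda_i)$. Hence $G$ meets the requirement in 4 if and only if $GH'=F_\Lambda$ on $\mathcal K(\Lambda)$. This equation is solvable when $H'$ is injective on $\mathcal K(\Lambda)$, so 1 implies 4.

Finally, if 3 fails, consider the choices $\Lambda_j$ above. We have $F_{\Lambda_j}\ne0$ because $\Lambda_j$ avoids $\sigma(A)$. We can therefore select $x_j\to x$ with $F_{\Lambda_j}x_j\neq0$. Since $GH_jx_j=0$ for every $G$, condition 4 fails. ∎

The lower bound now follows.

**Theorem 2.** *For every reachable pair,*

$$r_h+g(n-r_h,h)\;\le\;\ell_h\;\le\;\min\{n,\,r_h+h\}. \tag{4}$$

*In particular, $\ell_h=r_h$ implies that $a_h$ divides $n-r_h$. If $\ell<\ell_h$, every $H\in\mathbb R^{\ell\times n}$ outside a proper algebraic subset has a bad choice.*

*Proof:* Let $H$ be admissible with $\ell_h$ rows. By Theorem 1, $\Pi q(A)N$ is an odd map with injective values on $S^h$. It has $d$ rows and at least $n-\ell_h$ columns. Hence $n-\ell_h\le d-g(d,h)$, which is the lower bound. The divisibility follows from (T2).

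By Lemma 2, $\mathcal E$ is a manifold of dimension $h+r_h-1$. The triples $(q,x,H)$ with $(q,x)\in\mathcal E$, $H\in\mathbb R^{\ell\times n}$ and $Hx=0$ form a manifold of dimension $h+r_h-1+\ell(n-1)$. For $\ell=r_h+h$ this is less than $\ell n$, so almost every $H$ satisfies condition 3. Since $H=I$ is admissible, the upper bound follows.

The matrices without bad choices form a semialgebraic set. If $\ell<\ell_h$ this set has empty interior, and so it lies in a proper algebraic subset. ∎

The bad choices in Theorem 2 cannot in general be removed by excluding invariant zeros, since for $\ell>m$ almost all triples $(A,B,H)$ have none.

We turn to the third question. We say that a family $\Phi$ of size $d\times c$ is *realizable with $m$ inputs* if there are $A_0\in\mathbb R^{d\times d}$, $B_0\in\mathbb R^{d\times m}$ and $U_k\in\mathbb R^{m\times c}$ such that

$$\Phi_{k+1}=A_0\Phi_k+B_0U_k,\qquad k=0,\dots,h-1. \tag{5}$$

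Every family with $d\le m$ is realizable, with $A_0=0$ and $B_0=[\,I\;\;0\,]$. For $d>m$, condition (5) is a restriction. We need two preliminary results, the first of which shows that it is the only restriction.

**Lemma 3.** *Let $(A,B)$ be generic with $d=n-mh\ge1$. Every family of the form $\Pi q(A)N$ is realizable with $m$ inputs. Conversely, if some non-singular family of size $d\times c$ is realizable with $m$ inputs, then $\ell_h(A,B)\le n-c$.*

*Proof:* Take $A_0=\Pi A\Pi^\dagger$ and $B_0=\Pi A^hB$. The image of $\Pi A-A_0\Pi=\Pi A(I-\Pi^\dagger\Pi)$ is $\Pi A\mathcal B_h=\operatorname{im}B_0$. Hence $\Phi_k=\Pi A^kN$ satisfies (5).

Conversely, let $\Phi$ be non-singular and satisfy (5). On $\mathbb R^d\times(\mathbb R^m)^h$ define

$$\hat A(y,\eta_0,\dots,\eta_{h-1})=(A_0y+B_0\eta_0,\ \eta_1,\dots,\eta_{h-1},\ 0),\qquad \hat Bu=(0,\dots,0,u).$$

For this pair $\mathcal B_h=\{y=0\}$, so we can take $\hat\Pi$ to be the projection onto $y$. Let $N$ be obtained by stacking $\Phi_0,U_0,\dots,U_{h-1}$. By (5), $\hat\Pi\hat A^kN=\Phi_k$ for $0\le k\le h$. Therefore

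$$[\,\hat B\;\;\hat A\hat B\;\cdots\;\hat A^{h-1}\hat B\;\;\;q(\hat A)N\,]\quad\text{is injective for all }q\in S^h. \tag{6}$$

By compactness of $S^h$, property (6) survives small perturbations of $(\hat A,\hat B)$. We may thus assume that this pair is generic. By Theorem 1, any matrix with $n-c$ rows and kernel $\operatorname{im}N$ is admissible for it. Generic pairs of the same size share the same $\ell_h$, which gives the claim. ∎

The direct sum of two families that each use $m$ inputs may need $2m$ inputs. Direct sums alone would therefore force $m$ to grow with $n$. The second preliminary result removes this obstacle.

**Lemma 4.** *Let $\Phi$ and $\Psi$ be non-singular families of sizes $d_1\times c_1$ and $d_2\times c_2$, each realizable with $m$ inputs. Then there is a non-singular family of size $(d_1+d_2)\times(c_1+c_2)$ that is realizable with $m$ inputs.*

*Proof:* Write

$$\Phi_{k+1}=A_1\Phi_k+B_1U_k,\qquad\Psi_{k+1}=A_2\Psi_k+B_2U_k'.$$

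The first recursion says that $\Phi(sq)-A_1\Phi(q)$ has image in $\operatorname{im}B_1$ for all $q\in\mathcal P_{h-1}$. For real $t$, the non-singular family $q\mapsto\Phi(q(s+t))$ has the same property with $A_1+tI$ in place of $A_1$. Hence we may assume that $A_1$ is invertible.

For $0<\varepsilon\le1$, define matrices $Y_k\in\mathbb R^{d_2\times c_1}$ forwards and $X_k\in\mathbb R^{d_1\times c_2}$ backwards by

$$Y_0=0,\qquad Y_{k+1}=\varepsilon A_2Y_k+B_2U_k,$$

$$X_h=0,\qquad X_k=A_1^{-1}\big(X_{k+1}-\varepsilon^{k+1}B_1U_k'\big).$$

Then the matrices

$$\Theta_k=\begin{bmatrix}\Phi_k&X_k\\Y_k&\varepsilon^k\Psi_k\end{bmatrix}$$

satisfy

$$\Theta_{k+1}=\begin{bmatrix}A_1&0\\0&\varepsilon A_2\end{bmatrix}\Theta_k+\begin{bmatrix}B_1\\B_2\end{bmatrix}\big[\,U_k\;\;\;\varepsilon^{k+1}U_k'\,\big].$$

Thus $\Theta$ is realizable with $m$ inputs.

It remains to prove non-singularity. Let $q_\varepsilon(s)=q(\varepsilon s)$, so that the lower right block of $\Theta(q)$ is $\Psi(q_\varepsilon)$. The recursions give $\|Y_k\|=O(1)$ and $\|X_k\|=O(\varepsilon^{k+1})$, uniformly in $\varepsilon\le1$. Hence there is $\beta>0$, independent of $q$ and $\varepsilon$, with

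$$\|Y(q)\|\le\beta\|q\|,\qquad\|X(q)\|\le\beta\varepsilon\|q_\varepsilon\|.$$

By compactness there is $\alpha>0$ such that $\|\Phi(q)x\|\ge\alpha\|q\|\|x\|$ and $\|\Psi(q)y\|\ge\alpha\|q\|\|y\|$ for all $q,x,y$.

If $q\ne0$ and $(x,y)\in\ker\Theta(q)$, the two block rows give

$$\alpha\|q\|\|x\|\le\beta\varepsilon\|q_\varepsilon\|\|y\|,\qquad \alpha\|q_\varepsilon\|\|y\|\le\beta\|q\|\|x\|.$$

For $\varepsilon<\alpha^2/\beta^2$, these inequalities force $x=0$ and $y=0$. ∎

We can now prove that the lower bound is attained.

**Theorem 3.** *For every $h$ there is an integer $m_0(h)$ such that the following hold for every generic pair with $m$ inputs and order $n>mh$:*

1. *if $m\ge a_h$, then $\ell_h=mh$ if and only if $a_h$ divides $n-mh$;*
2. *if $m\ge m_0(h)$ and $n-mh\ge m_0(h)$, then*

$$\ell_h=mh+g(n-mh,h).$$

*Proof:* Necessity in the first point is part of Theorem 2. For sufficiency, note that $\Gamma$ is realizable with $m\ge a_h$ inputs. Combining $d/a_h$ copies of it by Lemma 4 gives a non-singular $d\times d$ family realizable with $m$ inputs. Lemma 3 then gives $\ell_h\le mh$.

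For the second point, consider a residue class $\rho$ modulo $a_h$, and let $g_\rho$ be the minimum of $g(e,h)$ over positive $e$ in this class. By Lemma 1, there is a non-singular family of size $d_\rho\times(d_\rho-g_\rho)$ with $d_\rho$ in the same class. Let $m_0(h)$ be the largest of $h+1$, $a_h$ and the finitely many numbers $d_\rho$.

Suppose that $m,d\ge m_0(h)$ and that $d$ is in the class $\rho$. This family and $\Gamma$ are both realizable with $m$ inputs. By Lemma 4, we can combine the former with $(d-d_\rho)/a_h$ copies of the latter. Lemma 3 now gives

$$\ell_h\le mh+g_\rho\le mh+g(d,h),$$

and Theorem 2 gives the opposite inequality. ∎

The proof gives no explicit bound on $m_0(h)$. It does show that a general formula for $\ell_h$ would contain the solution of the immersion problem for real projective spaces.

**Corollary 1.** *Under the assumptions of the second point of Theorem 3, suppose that $h\notin\{1,3,7\}$ and that $a_h$ divides $n-mh+h+1$. Then $\ell_h-mh$ is the least $k$ such that $\mathbb{RP}^h$ immerses in $\mathbb R^{h+k}$.*

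*Proof:* By (T2), $d\xi$ represents the stable normal bundle of $\mathbb{RP}^h$. Since $d>h$, its geometric dimension is $g(d,h)$. This number is positive, because $a_h$ divides $h+1$ only for $h\in\{1,3,7\}$. A closed manifold has no Euclidean immersion of codimension zero, so the claim follows from (T4) and Theorem 3. ∎

**Remark 1.** Take a generic pair with $m\ge a_h$ and $n=mh+a_h$, and an admissible $H$ with $mh$ rows. Identity (1) then extends to the measured coordinates for all numbers of eigenvalues at once. For every $j\ge1$ and every self-conjugate set of $j$ distinct values,

$$\operatorname{rank}[\,HV_1\;\cdots\;HV_j\,]=\operatorname{rank}[\,HB\;\cdots\;HA^{j-1}B\,]=m\min\{j,h\}.$$

For $j\le h$, complete the set with real values and use $\mathcal B_j\subseteq\mathcal K_h(1)$. For $j>h$, use $r_j=n$.

**Remark 2.** The obstruction is global. The family $q(1)I$ is realizable with $A_0=I$ and $B_0=0$. It is invertible on the closure of the Hurwitz polynomials in $S^h$, since their coefficients have a common sign. The argument of Lemma 3, applied to this compact set, shows that $mh$ measurements suffice for a generic pair with $n>mh$ if the choices are confined to the left half-plane.

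## V. Systems with few inputs

We now make the result explicit for small $h$. We begin with an example that uses fewer inputs than Theorem 3 requires.

**Example 1.** Consider two chains of five integrators, a generic pair with $n=10$ and $m=2$. Write them as one complex chain

$$\dot\zeta_0=\zeta_1,\quad\dot\zeta_1=\zeta_2,\quad\dot\zeta_2=\zeta_3,\quad\dot\zeta_3=\zeta_4,\quad\dot\zeta_4=u.$$

Measure the real and imaginary parts of

$$\zeta_2+(1-\mathrm i)\zeta_0,\qquad\zeta_3+\mathrm i\zeta_1,\qquad\zeta_4+\mathrm i\zeta_0.$$

For $h=3$, the map $\Pi$ extracts $(\zeta_0,\zeta_1)$, and these coordinates also parameterize $\ker H$. Thus $\Pi q(A)N$ is the real form of

$$\begin{bmatrix}q_0+(\mathrm i-1)q_2&q_1-\mathrm iq_3\\(\mathrm i-1)q_1-\mathrm iq_3&q_0-\mathrm iq_2\end{bmatrix}.$$

The real part of its determinant is

$$(q_0^2-q_0q_2+q_2^2)+(q_1^2-q_1q_3+q_3^2),$$

which is positive for $q\ne0$. By Theorem 1, these six measurements are admissible. Static feedback from them places any self-conjugate set of three distinct eigenvalues, each with geometric multiplicity two.

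**Theorem 4.** *Let $(A,B)$ be generic with $n>mh$. Suppose that $h\le3$ and $m\ge2$, or that $h\le7$ and $m\ge8$. Then*

$$\ell_h=mh+\max\Big\{0\le j\le h\;\Big|\;\tbinom{n-mh}{j}\text{ is odd}\Big\}.$$

*Proof:* Theorem 2 and (T3) give $\ell_h\ge mh+b(d,h)$.

Put $a=4$ in the first case and $a=8$ in the second. There is a non-singular $a\times a$ family realizable with $m$ inputs. For $a=4$, restrict to $\mathcal P_h$ the family of Example 1, which is realizable with two inputs by Lemma 3. For $a=8$, restrict the map $\Gamma$ on $\mathcal P_7$.

Let $e\in\{0,\dots,a-1\}$ be the remainder of $d$ modulo $a$. Since $h<a$ and $(1+s)^a\equiv1+s^a \bmod 2$, we have $b(d,h)=b(e,h)$. By Lemmas 3 and 4, it suffices to find a non-singular realizable family of size $e\times(e-b(e,h))$.

If $e\le h$, then $b(e,h)=e$ and the family has no columns.

If $e>h$ and $b(e,h)=h$, let $\Phi(q)$ be multiplication by $q$ from $\mathcal P_{e-h-1}$ to $\mathcal P_{e-1}$. It satisfies (5) with $A_0$ the shift and $B_0=0$. This covers $e=3$, $e=7$ and $(e,h)\in\{(5,1),(5,4),(6,2),(6,4)\}$.

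The remaining cases are listed below. Only the first occurs when $a=4$. All of them have $e\le m$, so they are realizable.

| $e$ | $h$ | $b(e,h)$ | Family |
|---|---|---|---|
| 2 | 1 | 0 | the $2\times2$ family of (T1) |
| 4 | 1, 2, 3 | 0 | the $4\times4$ family of (T1), restricted to $\mathcal P_h$ |
| 5 | 2, 3 | 1 | the same, with one zero row |
| 6 | 3 | 2 | the same, with two zero rows |
| 6 | 1 | 0 | the direct sum of three $2\times2$ families of (T1) |
| 6 | 5 | 4 | $[\,q\;\;Jq\,]$, where $J\in\mathbb R^{6\times6}$ and $J^2=-I$ |

This completes the proof. ∎

For $m=2$ and $h=3$, Theorem 4 gives:

| $n$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|
| $\ell_3$ | 7 | 8 | 9 | 6 | 7 | 8 | 9 | 6 |

The next result shows that the assumptions on $m$ cannot simply be dropped. The lower bound in (4) equals $mh$ in its first case whenever $a_h$ divides $n-h$, and it equals $16$ in its second case.

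**Theorem 5.** *Let $(A,B)$ be generic.*

1. *If $m=1$ and $n>h\ge2$, then $\ell_h>h$.*
2. *If $m=2$ and $n=32$, then $\ell_8>16$.*

*Proof:* For the first point, take $(A,B)$ to be a chain of integrators, and identify the coordinate functionals with $1,s,\dots,s^{n-1}$. The row space of $\Pi q(A)$, which is the annihilator of $\mathcal K_h(q)$, is then $q\,\mathcal P_{n-h-1}$.

An admissible $H$ with $h$ rows is bijective on every $\mathcal K_h(q)$. Its row space therefore meets each $q\,\mathcal P_{n-h-1}$ only in zero. This row space has dimension $h\ge2$, so it contains a non-zero $f$ with $\deg f\le n-2$. If $\deg f\le h$, take $q=f$. Otherwise $f$, being a product of real linear and quadratic factors, has a real factor $q$ of degree $h-1$ or $h$. In both cases $f\in q\,\mathcal P_{n-h-1}$, a contradiction.

For the second point, suppose that $H$ has $16$ rows and is admissible for $h=8$. Then $\ker H$ is a complement of every $\mathcal K_8(q')$. Each non-zero $q\in\mathcal P_9$ factors as $q'q''$ with $q'\in\mathcal P_8$ and $q''\in\mathcal P_1$, and then $\mathcal K_8(q')\subseteq\mathcal K_9(q)$. Hence $\ker H+\mathcal K_9(q)=\mathbb R^{32}$.

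Let $\Pi'$ be the $14\times32$ matrix that plays the role of $\Pi$ for $h=9$. It follows that the $14\times16$ matrix $\Pi'q(A)N$ is surjective for all $q\in S^9$. Its transpose gives $14$ independent sections of $16\xi$ over $\mathbb{RP}^9$.

By (T3), the first two Stiefel–Whitney classes of the complementary plane bundle vanish. This bundle is thus orientable. Its Euler class is zero, because $H^2(\mathbb{RP}^9;\mathbb Z)=\mathbb Z/2$ injects under reduction modulo $2$. The plane bundle is therefore trivial, and so is $16\xi$. This contradicts (T2), since $a_9=32$. ∎

We do not know the least number of inputs for which the first point of Theorem 3 holds when $h\ge4$.

## VI. Output-nulling subspaces

Finally, we transfer the lower bound to the kernels of the Rosenbrock matrix

$$P_\lambda=\begin{bmatrix}A-\lambda I&B\\C&D\end{bmatrix}$$

of an arbitrary real quadruple. As in [3], let $\mathcal V^\star$ and $\mathcal R^\star$ be the largest output-nulling and reachability output-nulling subspaces. Let $\mathcal S_h$ be the $h$-th term of the standard sequence, starting at $\mathcal S_0=\{0\}$, that converges to the smallest input-containing subspace.

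Let $V_i$ now consist of the first $n$ rows of a basis matrix of $\ker P_{\lambda_i}$. By [3, Thm. 3], the rank of $[\,V_1\;\cdots\;V_h\,]$ is $r=\dim(\mathcal V^\star\cap\mathcal S_h)$ for every choice that avoids the invariant zeros.

**Corollary 2.** *Suppose that $\operatorname{rank}[\,HV_1\;\cdots\;HV_h\,]=r$ for every choice that avoids the invariant zeros, and for every $H$ in a non-empty open subset of $\mathbb R^{\ell\times n}$. Then*

$$\ell\ge r+g(\dim\mathcal R^\star-r,\,h).$$

*In particular, $\ell=r$ is possible only if $a_h$ divides $\dim\mathcal R^\star-r$.*

*Proof:* The case $\mathcal R^\star=\{0\}$ is trivial. Otherwise, the proof of [3, Thm. 3] provides a basis matrix $T_1$ of $\mathcal R^\star$ and a reachable pair $(\bar A_{1,1},\bar B_{1,1})$ with $r_h=r$. It also shows that $\operatorname{im}V_i=T_1\mathcal V(\lambda_i)$ away from the invariant zeros, where $\mathcal V(\lambda_i)$ is computed for that pair.

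The map $H\mapsto HT_1$ is open. By Theorem 1, with $\mathcal Z$ the set of invariant zeros, $HT_1$ is admissible for $(\bar A_{1,1},\bar B_{1,1})$. Theorem 2 gives the result. ∎
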